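\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}
\title{\bf A short proof of the maximum principle for a partially observed non-zero sum differential game of forward-backward stochastic differential equations}
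\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short proof of the maximum principle of Xiong, Zhang and Zhuang for open-loop Nash equilibrium points of a partially observed forward-backward game with convex control domains. One application of It\^o's formula, under the probability measure of the deviating control, gives an exact expression for the cost of a deviation. Its error term is handled by dominated convergence. The proof needs no variational equation and no estimate for the increment of the Girsanov density. We work under the original smoothness and boundedness hypotheses, together with mild integrability and growth conditions that the original leaves tacit. The Hamiltonian gradient is the one reached in the original proof, which differs by one term from a literal reading of the original statement. Two examples show that the statement fails without a growth condition, or with that term.
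\end{abstract}

\noindent\textbf{Keywords.} maximum principle, Nash equilibrium point, partial observation, forward-backward system, change of measure

\section{Introduction}
\subsection{Historical contribution}

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}, and Peng \cite{Peng} obtained a maximum principle for forward-backward systems with a convex control domain. Under partial observation the control also changes the probability measure. Tang \cite{Tang} treated forward systems with correlated state and observation noises, and Wang, Wu and Xiong \cite{WWX} treated forward-backward ones. In these works the Girsanov density is an additional state variable, which is differentiated with respect to the control. The same scheme is used in the recent work of Qian, Yin, Cao and Zhang \cite{QYCZ}.

For non-zero sum games, Wang and Yu \cite{WY} studied backward systems with partial information. Xiong, Zhang and Zhuang \cite{XZZ} then considered a forward-backward game with one observation equation for each player. Their main result, \cite[Theorem 2.1]{XZZ}, is a necessary condition for a Nash equilibrium point. Its proof linearises the equations of the state and the density, shows that the difference quotients converge, passes to the limit in the cost, and removes the linearised processes by three duality relations.

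The simplest argument we know for a result of this type, and the closest to ours, is that of Meng, Shi and Tang \cite{MST}; see also Meng \cite{Meng}. They have one controller, and their backward equation is driven by the controlled noise. They avoid the linearised equations by expressing the difference of two costs through the Hamiltonian, and we take this idea from them. However, the density is still a state variable there. It needs its own Lipschitz estimate and its own duality relation, and its increment produces three error terms \cite[Lemmas 2.2 and 3.1]{MST}.

In this article, we remove that part of the argument as well. We expand the cost under the measure of the \emph{deviating} control, instead of that of the equilibrium. One It\^o computation then suffices, and the increment of the density does not occur in it. About the densities we need only that they have bounded moments and converge in probability. We also use only bounded deviations. The state increments then have moments of every order, so that the whole error is estimated at once, with no bookkeeping of exponents.

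The devices we combine are classical. Evaluating the remaining cost of one control under the law of another belongs to the martingale method of Davis and Varaiya \cite{DV}; see \cite{EPQ} for its BSDE form. Adding a total differential to the cost is the method of Carath\'eodory and Krotov \cite{Krotov}, and Hu \cite{Hu} makes a related correction of a BSDE by adjoint processes. Bounded deviations are used, for example, in \cite{BO}.

The statement printed in \cite{XZZ} needs two adjustments. Some integrability and growth conditions, used there tacitly, have to be stated (Remark \ref{tacit}). Also, one term of the printed Hamiltonian must not be differentiated, in agreement with the proof given there (Remark \ref{reading}). In the rest of section 1, we fix the notation and the game. In section 2, we prove the maximum principle. In section 3, we give an example for each adjustment. The verification theorem and the financial application of \cite{XZZ} are not discussed.

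\subsection{Basic notions}

Fix $T>0$. Let $B=(W,Y_1,Y_2)$ be a standard Brownian motion in $\R^3$ on a complete probability space $(\Omega,\F,\PP)$. The augmented filtrations of $B$ and $Y_i$ are $\{\F_t\}$ and $\{\F^i_t\}$, and $\F=\F_T$. The norm of $L^r=L^r(\PP)$ is $|\cdot|_r$. To a process $\phi$ we attach the two \emph{random variables}
\[
\phi^*=\sup_{0\le t\le T}|\phi(t)|,\qquad \|\phi\|=\Big(\int_0^T|\phi(t)|^2dt\Big)^{1/2}.
\]
We set $L^{1+}=\bigcup_{r>1}L^r$ and $L^{\infty-}=\bigcap_{r<\infty}L^r$. By H\"older's inequality, $L^{1+}\cdot L^{\infty-}\subset L^{1+}$.

We use the basic existence theorems for equations whose coefficients $a,c$ are progressively measurable, and Lipschitz in the unknowns uniformly in $(t,\omega)$. In both, $C$ depends only on $r$, $T$ and the Lipschitz constant.
\begin{itemize}
\item[(F)] \cite[Chapter 3]{Zhang}. Let $r\ge2$, $\eta_0\in\R$ and $A=|\eta_0|+\|a(\cdot,0)\|+\|c(\cdot,0)\|\in L^r$. Then $d\eta=a(t,\eta)dt+c(t,\eta)\cdot dB$, $\eta(0)=\eta_0$, has a unique solution, and $|\eta^*|_r\le C|A|_r$.
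\item[(B)] \cite[Proposition 3.2 and Theorem 4.2]{BDHPS}. Let $r>1$ and $A=|\eta_T|+\|a(\cdot,0,0)\|\in L^r$. Then $-d\eta=a(t,\eta,\zeta)dt-\zeta\cdot dB$, $\eta(T)=\eta_T$, has a unique solution with $\eta^*+\|\zeta\|\in L^r$, and $\big|\eta^*+\|\zeta\|\big|_r\le C|A|_r$.
\end{itemize}

\subsection{Problem formulation}

We write the game of \cite{XZZ} in vector form. Let $U_1,U_2\subset\R$ be convex. An admissible control of player $i$ is a $U_i$-valued, $\{\F^i_t\}$-progressively measurable process $v_i$ with $\sup_t\E|v_i(t)|^8<\infty$. Put
\[
v=(v_1,v_2),\qquad \bs=(\sigma,\sigma_1,\sigma_2),\qquad \bh=(0,h_1,h_2),\qquad \bz=(z,z_1,z_2).
\]
The process $\theta^v=(x^v,y^v,\bz^v,v)$ is determined by
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx^v&=b(t,x^v,v)dt+\bs(t,x^v,v)\cdot dB^v, & x^v(0)&=x_0,\\
-dy^v&=f(t,\theta^v)dt-\bz^v\cdot dB, & y^v(T)&=g(x^v(T)),\\
dB&=\bh(t,x^v,v)dt+dB^v, & B^v(0)&=0.
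\end{aligned}
\right.
\end{equation}
The last line contains the two observation equations. The coefficients $b,\bs,\bh,f$, and the running costs $l_i$ below, may be random and are progressively measurable. The functions $g$ and $\Phi_i$ are $\F_T$-measurable, and $\gamma_i$ is deterministic. As usual, the data are square integrable: at some fixed value of the state and control arguments, $\|b\|$, $\|\sigma\|$, $\|f\|$ and $g$ belong to $L^2$.

\medskip
\textbf{Hypothesis (H1).} The functions $b,\bs,\bh,f,g$ are $C^1$ in the state and control variables, with uniformly bounded derivatives. The functions $h_1,h_2,\sigma_1,\sigma_2$ are uniformly bounded.
\medskip

In terms of $B$, the drift of $x^v$ is $b-\bs\cdot\bh=b-\sigma_1h_1-\sigma_2h_2$, which is Lipschitz in $(x,v)$. So (F) and (B) give a unique solution of \eqref{state}, with $\|\theta^v\|\in L^2$. By Girsanov's theorem, $B^v$ is a Brownian motion under $d\PP^v=Z^vd\PP$, where
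\begin{equation}\label{Z}
Z^v=\exp\Big\{\int_0^T\bh(t,x^v,v)\cdot dB-\frac12\int_0^T|\bh(t,x^v,v)|^2dt\Big\}.
\end{equation}
Since $\bh$ is bounded, $\sup_v|Z^v|_r<\infty$ for each $r<\infty$. In particular $L^{1+}\subset L^1(\PP^v)$. The cost of player $i$ is
\begin{equation}\label{cost}
J_i(v)=\E^v[K_i^v],\qquad K_i^v=\int_0^Tl_i(t,\theta^v(t))dt+\Phi_i(x^v(T))+\gamma_i(y^v(0)).
\end{equation}

\textbf{Hypothesis (H2).} The functions $l_i,\Phi_i,\gamma_i$ are $C^1$ in $\vartheta=(x,y,\bz,v)$, in $x$ and in $y$ respectively, and $|\nabla l_i(t,\vartheta)|\le C(1+|\vartheta|)$.
\medskip

An admissible pair $u$ is an \emph{open-loop Nash equilibrium point} if, for $i=1,2$, we have $J_i(u)\le J_i(v)$ for every admissible $v$ that differs from $u$ only in its $i$-th component and for which $J_i(v)$ is defined. The last hypothesis concerns only the pair $u$ under study.

\medskip
\textbf{Hypothesis (H0).} For $i=1,2$, the random variable $K_i^u$ is well defined and lies in $L^{1+}$. There are $m\ge0$ and $\xi\in L^{1+}$ with $|\Phi_{ix}(x^u(T)+a)|\le\xi(1+|a|)^m$ for all $a\in\R$.

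\begin{remark}\label{tacit}
(H1) and (H2) are the hypotheses of \cite{XZZ}, except that we also let $\nabla l_i$ grow with $x$. That paper states no integrability condition on $b,\sigma,f,l_i,\Phi_i$ and no growth condition on $\Phi_i$. It relies on such conditions in its Lemmas 2.1 and 2.4 and in solving the adjoint equations, and Example \ref{ex1} shows that they cannot simply be omitted.

(H0) holds at \emph{every} admissible pair if $b,\sigma,f,g,l_i,\Phi_i$ are bounded in $(t,\omega)$ at one fixed argument and $|\Phi_{ix}(x)|\le C(1+|x|)^m$ with $m<7$. Indeed, (F) and (B) then give $(x^u)^*+\|\theta^u\|\in L^8$, and $l_i$ grows at most quadratically. This includes the customary case $m=1$ of a terminal cost with quadratic growth.
\end{remark}

\section{Maximum principle}

In this section, (H1) and (H2) are in force and $u$ is an admissible pair satisfying (H0). We write $\theta=(x,y,\bz,u)$ for $\theta^u$. A coefficient or derivative written without state arguments, such as $\bs(t)$ or $f_y$, is evaluated along $\theta$. We fix a player $i$, and omit the index $i$ from the costs, the Hamiltonian and the adjoint processes until section \ref{nec}.

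\subsection{Variation of the control}

Let $w$ be $\{\F_t^i\}$-progressively measurable, with
\begin{equation}\label{w}
|w(t)|\le1,\qquad u_i(t)+w(t)\in U_i.
\end{equation}
Throughout, $\epsilon$ runs through the sequence $2^{-n}$, $n\ge1$, and constants do not depend on $\epsilon$. Replacing $u_i$ by $u_i+\epsilon w$ gives an admissible pair $u^\epsilon$, and we shorten the superscript $u^\epsilon$ to $\epsilon$. A bar denotes an increment, for example $\bar\theta=\theta^\epsilon-\theta$ and $\bar f(t)=f(t,\theta^\epsilon(t))-f(t,\theta(t))$. Set
\[
\Delta_\epsilon=\epsilon+\bar x^*+\bar y^*+\|\bar\bz\|,\qquad\text{so that}\qquad \|\bar\theta\|+\bar\bs^*+\bar\bh^*\le C\Delta_\epsilon.
\]

\begin{lem}\label{lip}
For every $r\ge2$, $|\Delta_\epsilon|_r\le C_r\epsilon$.
\end{lem}

\begin{proof}
The process $\bar x$ starts at $0$ and solves an equation of type (F). Its coefficients are $\phi(t,x(t)+\eta,u^\epsilon(t))-\phi(t)$, with $\phi=b-\bs\cdot\bh$ and $\phi=\bs$. At $\eta=0$ they are bounded by $C\epsilon$, so $|\bar x^*|_r\le C_r\epsilon$.

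The pair $(\bar y,\bar\bz)$ is the $L^2$ solution of an equation of type (B), with terminal value $\bar g$ and generator $f(t,x^\epsilon,y+\eta,\bz+\zeta,u^\epsilon)-f(t)$. The terminal value, and the generator at $(\eta,\zeta)=0$, are bounded by $C(\epsilon+\bar x^*)$. By uniqueness in $L^2$, this pair is also the $L^r$ solution, and (B) gives the bound.
\end{proof}

\subsection{Adjoint equations and a cost identity}

For $\vartheta=(x,y,\bz,v)$, define the Hamiltonian
\begin{equation}\label{H}
\begin{aligned}
\tH(t,\vartheta)={}&l(t,\vartheta)+q(t)b(t,x,v)+\bk(t)\cdot\bs(t,x,v)-p(t)f(t,\vartheta)\\
&+\big(\bQ(t)-q(t)\bs(t)\big)\cdot\bh(t,x,v).
\end{aligned}
\end{equation}
In the last term $\bs(t)$ does not depend on $\vartheta$, and only its bounded components $\sigma_1,\sigma_2$ contribute. With $\bb=-\tH_{\bz}-p\bh=(f_{\bz}-\bh)p-l_{\bz}$, the adjoint equations are
\begin{equation}\label{adj}
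\left\{
\begin{aligned}
dP&=-l\,dt+\bQ\cdot dB^u, & P(T)&=\Phi(x(T)),\\
dp&=-\tH_y\,dt+\bb\cdot dB^u, & p(0)&=-\gamma_y(y(0)),\\
dq&=-\tH_x\,dt+\bk\cdot dB^u, & q(T)&=\Phi_x(x(T))-p(T)g_x(x(T)).
\end{aligned}
\right.
\end{equation}
These are equations (2.31) and (2.32) of \cite{XZZ}, with $\bQ=(Q_i,Q_{1i},Q_{2i})$ and $\bk=(k_i,k_{1i},k_{2i})$.

After the substitution $dB^u=dB-\bh\,dt$ they are linear with bounded coefficients, and we solve them in the order written. First, (B) applied to $M=P+\int_0^\cdot l\,dt$, whose terminal value is $K^u-\gamma(y(0))$, gives $M^*+\|\bQ\|\in L^{1+}$. Next, (F) gives $p^*\in L^2$, since $\|\nabla l\|\in L^2$. Finally, (B) gives $q^*+\|\bk\|\in L^{1+}$, since $q(T)$ and $\|l_x-pf_x+\bQ\cdot\bh_x\|$ lie in $L^{1+}$. The solutions are unique in these classes. As $M^*\in L^1(\PP^u)$, the $\PP^u$-local martingale $M$ is a martingale, and so
\begin{equation}\label{P0}
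J(u)=P(0)+\gamma(y(0)).
\end{equation}

We collect the boundary data in the random function $\Psi(a,c)=\Phi(a)-p(T)g(a)+\gamma(c)$. At the point $e=(x(T),y(0))$ its gradient is $(q(T),-p(0))$. The Taylor remainders of $\tH$ and $\Psi$ are
\[
\rho_H=\tH(t,\theta+\bar\theta)-\tH(t,\theta)-\nabla\tH(t,\theta)\cdot\bar\theta,\qquad
\rho_\Psi=\Psi(e+\bar e)-\Psi(e)-\nabla\Psi(e)\cdot\bar e.
\]

\begin{lem}\label{identity}
Almost surely,
\begin{equation}\label{key}
K^\epsilon-J(u)=\epsilon\int_0^T\tH_{v_i}w\,dt+R_\epsilon+\int_0^T\bN\cdot dB^\epsilon,
\end{equation}
where $\bN=\bQ+\bk\bar x+q\bar\bs+\bb\bar y+p\bar\bz$ and
\[
R_\epsilon=\rho_\Psi+\int_0^T\big[\rho_H+\bar\bh\cdot(\bk\bar x+\bb\bar y+p\bar\bz)\big]dt.
\]
\end{lem}

\begin{proof}
Let
\[
V(t)=\int_0^tl(s,\theta^\epsilon(s))ds+P(t)+q(t)\bar x(t)+p(t)\bar y(t).
\]
By \eqref{P0} and the boundary conditions,
\[
K^\epsilon-J(u)-\big(V(T)-V(0)\big)=\bar\Phi-p(T)\bar g+\bar\gamma-q(T)\bar x(T)+p(0)\bar y(0)=\rho_\Psi.
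\]
Since $dB^u=dB^\epsilon+\bar\bh\,dt$, equations \eqref{state} and \eqref{adj} give
\begin{align*}
dP&=(-l+\bQ\cdot\bar\bh)dt+\bQ\cdot dB^\epsilon,\\
dq&=(-\tH_x+\bk\cdot\bar\bh)dt+\bk\cdot dB^\epsilon, &
d\bar x&=(\bar b-\bs\cdot\bar\bh)dt+\bar\bs\cdot dB^\epsilon,\\
dp&=(-\tH_y+\bb\cdot\bar\bh)dt+\bb\cdot dB^\epsilon, &
d\bar y&=\big(-\bar f+(\bh+\bar\bh)\cdot\bar\bz\big)dt+\bar\bz\cdot dB^\epsilon.
\end{align*}
By It\^o's product rule, $V$ has martingale part $\bN\cdot dB^\epsilon$ and drift
\begin{multline*}
\big[\bar l+q\bar b+\bk\cdot\bar\bs-p\bar f+(\bQ-q\bs)\cdot\bar\bh\big]\\
-\tH_x\bar x-\tH_y\bar y+(\bb+p\bh)\cdot\bar\bz+\bar\bh\cdot(\bk\bar x+\bb\bar y+p\bar\bz).
\end{multline*}
The square bracket is the increment of $\tH$, and $\bb+p\bh=-\tH_{\bz}$. Hence the drift equals $\epsilon\tH_{v_i}w+\rho_H+\bar\bh\cdot(\bk\bar x+\bb\bar y+p\bar\bz)$, and \eqref{key} follows.
\end{proof}

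\subsection{Variational inequality}

\begin{lem}\label{ineq}
If $u$ is an open-loop Nash equilibrium point, then for every $w$ as in \eqref{w},
\[
\E^u\int_0^T\tH_{v_i}(t)w(t)dt\ge0.
\]
\end{lem}

\begin{proof}
Put $\Lambda(t)=1+\xi+p^*+q^*+|\theta(t)|+|\bk(t)|+|\bQ(t)|$, so that $\|\Lambda\|\in L^{1+}$. For $0\le\lambda\le1$ the hypotheses give
\begin{equation}\label{bounds}
|\bb|\le C\Lambda,\qquad
|\nabla\tH(t,\theta+\lambda\bar\theta)|\le C(\Lambda+|\bar\theta|),\qquad
|\nabla\Psi(e+\lambda\bar e)|\le C\|\Lambda\|(1+\Delta_\epsilon)^m.
\end{equation}
No growth condition on $\gamma$ is needed here, because $\bar y(0)$ is a deterministic number of size $O(\epsilon)$.

We have $\|\bN\|\le C\|\Lambda\|(1+\Delta_\epsilon)\in L^1(\PP^\epsilon)$. By the Burkholder--Davis--Gundy inequality, the stochastic integral in \eqref{key} has mean zero under $\PP^\epsilon$.

Next we show that $\E^\epsilon|R_\epsilon|=o(\epsilon)$. The integral form of the Taylor remainder and the Cauchy--Schwarz inequality in $t$ give $|R_\epsilon|\le C\Delta_\epsilon\kappa_\epsilon$, where
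\[
\kappa_\epsilon=\Delta_\epsilon\|\Lambda\|+\int_0^1\Big(\big\|\nabla\tH(\cdot,\theta+\lambda\bar\theta)-\nabla\tH(\cdot,\theta)\big\|+\big|\nabla\Psi(e+\lambda\bar e)-\nabla\Psi(e)\big|\Big)d\lambda.
\]
The values of $\epsilon$ are summable. So by Lemma \ref{lip}, $S=\sum_\epsilon\Delta_\epsilon\in L^{\infty-}$, and $D(t)=\sum_\epsilon|\theta^\epsilon(t)-\theta(t)|$ satisfies $\|D\|\le CS$. Thus, for almost every $\omega$, we have $\Delta_\epsilon\to0$, $\bar\theta(t)\to0$ for a.e.\ $t$, and $|\bar\theta|\le D\in L^2(0,T)$. The gradients are continuous, so \eqref{bounds} and dominated convergence give $\kappa_\epsilon\to0$ a.s. Moreover $\kappa_\epsilon\le C\|\Lambda\|(1+S)^{m+1}$, which lies in $L^r$ for some $r>1$. Therefore $|\kappa_\epsilon|_r\to0$. With $r'=r/(r-1)$, H\"older's inequality yields
\[
\E^\epsilon|R_\epsilon|\le C\,|Z^\epsilon|_{2r'}\,|\Delta_\epsilon|_{2r'}\,|\kappa_\epsilon|_r=o(\epsilon).
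\]

Let $X=\int_0^T\tH_{v_i}w\,dt$; then $|X|\le C\|\Lambda\|$. Taking $\E^\epsilon$ in \eqref{key}, we see that $J(u^\epsilon)$ is finite and
\[
0\le\epsilon^{-1}\big(J(u^\epsilon)-J(u)\big)=\E[Z^\epsilon X]+o(1).
\]
Since $\bar\bh^*\le C\Delta_\epsilon$, the exponent in \eqref{Z} converges in $L^2$, so $Z^\epsilon\to Z^u$ in probability. The variables $Z^\epsilon X$ are bounded in $L^s$ for some $s>1$, hence uniformly integrable. Thus $\E[Z^\epsilon X]\to\E^uX$, and $\E^uX\ge0$.
\end{proof}

\subsection{A necessary condition (maximum principle)}\label{nec}

We restore the index of the player. By \eqref{H},
\begin{equation}\label{Hv}
\tH_{iv_i}=l_{iv_i}+b_{v_i}q_i+\sigma_{v_i}k_i-f_{v_i}p_i+\sum_{j=1}^2\big[\sigma_{jv_i}k_{ji}+h_{jv_i}(Q_{ji}-\sigma_jq_i)\big].
\end{equation}

\begin{theorem}\label{MP}
Assume (H1) and (H2), and let $u=(u_1,u_2)$ be an open-loop Nash equilibrium point satisfying (H0). Then for $i=1,2$ and almost every $(t,\omega)$,
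\begin{equation}\label{mp}
\E^u\big[\tH_{iv_i}(t)\,\big|\,\F_t^i\big]\,(a-u_i(t))\ge0\qquad\text{for all }a\in U_i.
\end{equation}
\end{theorem}

The factor $a-u_i(t)$ is $\F^i_t$-measurable, so it may also be written inside the conditional expectation, as in \cite{XZZ}.

\begin{proof}
By \eqref{bounds}, $\E^u\int_0^T|\tH_{iv_i}|dt<\infty$. Optional projection therefore gives an $\{\F^i_t\}$-progressively measurable process $G$ with $G(t)=\E^u[\tH_{iv_i}(t)|\F_t^i]$ for a.e.\ $t$. Fix $a\in U_i$, and set
\[
A=\{(t,\omega):G(t)(a-u_i(t))<0\},\qquad w=\frac{a-u_i}{1+|a-u_i|}\,1_A.
\]
This $w$ satisfies \eqref{w}, because $U_i$ is convex. Lemma \ref{ineq} gives $\E^u\int_0^TGw\,dt\ge0$. But $Gw$ is negative on $A$ and zero elsewhere, so $A$ is a null set. Letting $a$ run through a countable dense subset of $U_i$ proves \eqref{mp}.
\end{proof}

\begin{remark}\label{reading}
Expression \eqref{Hv} is exactly the coefficient of the control variation in \cite[(2.39)]{XZZ}, the inequality from which the theorem is read off there. The Hamiltonian printed in \cite[(2.35)]{XZZ} has a further term $p_i\sum_jh_jz_j$. In that term $h_j$ has to be held at its equilibrium value. Differentiating it would add $p_i\sum_jh_{jv_i}z_j$ to \eqref{Hv}, and Example \ref{ex2} shows that the statement would then be false.
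\end{remark}

\begin{cor}
Assume (H1) and (H2). Let $u$ satisfy (H0) and be a saddle point of $J_1$, which player 1 minimises and player 2 maximises. Then, for almost every $(t,\omega)$ and all $(a_1,a_2)\in U_1\times U_2$,
\[
\E^u[\tH_{1v_1}(t)|\F^1_t]\,(a_1-u_1(t))\ge0,\qquad \E^u[\tH_{1v_2}(t)|\F^2_t]\,(a_2-u_2(t))\le0.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{MP} with $(l_2,\Phi_2,\gamma_2)=-(l_1,\Phi_1,\gamma_1)$. The system \eqref{adj} is linear, so $\tH_2=-\tH_1$.
\end{proof}

\begin{remark}
Eighth moments of the controls were used only in Remark \ref{tacit}. Under (H0), (H1) and (H2), the theorem and its proof are unchanged if admissibility requires only $\|v_i\|\in L^2$.
\end{remark}

\section{Two examples}

In both examples $U_1=U_2=[-1,1]$, $x_0=0$, and all coefficients and costs that are not mentioned are zero. (H1) and (H2) hold, also in the form printed in \cite{XZZ}.

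\begin{example}[A growth condition on $\Phi_i$ is needed]\label{ex1}
Take $\sigma=l_1=v_1$ and $\Phi_1(x)=\exp(x^4)$. Given $Y_1$, the variable $x^v(T)=\int_0^Tv_1dW$ is centred Gaussian with variance $\|v_1\|^2$. Hence $J_1(v)=+\infty$ unless $v_1=0$ a.e., and $u=(0,0)$ is an equilibrium point. There $p_1,q_1,\bk_1,\bQ_1$ vanish and $\tH_{1v_1}=1$, so \eqref{mp} fails for $a=-1$.
\end{example}

\begin{example}[The term $p_i\sum_jh_jz_j$ must not be differentiated]\label{ex2}
Take $b=h_1=v_1$, $\sigma_1=1$, $g(x)=x$ and $\gamma_1(y)=y$. For every $v$ we get $x^v=y^v=Y_1$ and $\bz^v=(0,1,0)$. All costs vanish, so $u=(0,0)$ is an equilibrium point satisfying (H0). There $p_1=-1$, $q_1=1$ and $\bk_1=\bQ_1=0$. Formula \eqref{Hv} gives $\tH_{1v_1}=0$, in agreement with Theorem \ref{MP}. Adding $p_1h_{1v_1}z_1=-1$ would turn \eqref{mp} into $-a\ge0$ for all $a\in[-1,1]$, which is false.
\end{example}

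\begin{thebibliography}{99}
\bibitem{BO} F. Baghery and B. {\O}ksendal, A maximum principle for stochastic control with partial information, \emph{Stoch. Anal. Appl.} 25 (2007), 705--717.

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

\bibitem{DV} M. H. A. Davis and P. Varaiya, Dynamic programming conditions for partially observable stochastic systems, \emph{SIAM J. Control} 11 (1973), 226--261.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{Hu} M. Hu, Direct method on stochastic maximum principle for optimization with recursive utilities, arXiv:1507.03567 (2015).

\bibitem{Krotov} V. F. Krotov, \emph{Global Methods in Optimal Control Theory}, Marcel Dekker, New York, 1996.

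\bibitem{Meng} Q. Meng, Optimal control of forward-backward stochastic differential system of jump diffusion with observation noise: stochastic maximum principle, arXiv:1708.07751 (2017).

\bibitem{MST} Q. Meng, Q. Shi and M. Tang, A revisit to optimal control of forward-backward stochastic differential system with observation noise, arXiv:1708.03008 (2017).

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{Peng} S. Peng, Backward stochastic differential equations and applications to optimal control, \emph{Appl. Math. Optim.} 27 (1993), 125--144.

\bibitem{QYCZ} H. Qian, G. Yin, Y. Cao and G. Zhang, Maximum principles for partially observed controls of forward SPDEs and backward SDEs with jumps, arXiv:2603.01188 (2026).

\bibitem{Tang} S. Tang, The maximum principle for partially observed optimal control of stochastic differential equations, \emph{SIAM J. Control Optim.} 36 (1998), 1596--1617.

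\bibitem{WWX} G. Wang, Z. Wu and J. Xiong, Maximum principles for forward-backward stochastic control systems with correlated state and observation noises, \emph{SIAM J. Control Optim.} 51 (2013), 491--524.

\bibitem{WY} G. Wang and Z. Yu, A partial information non-zero sum differential game of backward stochastic differential equations with applications, \emph{Automatica} 48 (2012), 342--352.

\bibitem{XZZ} J. Xiong, S. Zhang and Y. Zhuang, A partially observed non-zero sum differential game of forward-backward stochastic differential equations and its application in finance, arXiv:1601.00538 (2016). Our numbering and comments refer to the arXiv text.

\bibitem{Zhang} J. Zhang, \emph{Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer, New York, 2017.
\end{thebibliography}

\end{document}
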